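\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dv}{\operatorname{div}}

\title{Large Deviations for Generalized Langevin Dynamics:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
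Yao, Ali, Tao and Zhu compare Langevin samplers by means of a large deviation principle, with an explicit rate function, for the empirical measure of a generalized Langevin dynamics. Their theorem rests on results of Ferr\'e and Stoltz, which use the spectral theory of Feynman--Kac operators. We give a short direct proof. The lower bound follows by integrating one differential inequality against the target measure and averaging over a cube. The formula for the rate function follows from an energy estimate and the parallelogram identity. The proof quotes no large deviation theorem, and it uses no spectral theory, ergodic theorem or change of measure. It also removes the controllability assumption and all regularity conditions on the density of the target measure.
\end{abstract}

\section{Introduction}

Many tasks in Bayesian learning call for samples from a probability measure $\mu(d\z)\propto e^{-H(\z)}d\z$ on $\X=\R^n$, where $\z$ collects the parameters of a model and possibly some auxiliary variables. \emph{Langevin algorithms} produce such samples by simulating a diffusion that leaves $\mu$ invariant. The overdamped, underdamped, non-reversible, mirror and high-order algorithms all discretize an instance of the \emph{generalized Langevin dynamics} \cite{MCF}
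\begin{equation}\label{sde}
d\z_t=\mathbf f(\z_t)\,dt+\sqrt2\,\sigma(\z_t)\,d\mathbf W_t,
\qquad
\mathbf f_i=e^{H}\sum_{j=1}^n\partial_j\big(e^{-H}(\D_{ij}+\Q_{ij})\big).
\end{equation}
Here $\mathbf W$ is a Brownian motion, the matrix $\D$ is positive semidefinite, $\sigma=\sqrt{\D}$, and the matrix $\Q$ is anti-symmetric.

One way to judge such a sampler is to ask how rarely its empirical measure
\[
\pi_t=\frac1t\int_0^t\delta_{\z_s}\,ds
\]
strays from $\mu$. The main theorem of Yao, Ali, Tao and Zhu \cite[Theorem~2.3]{YATZ} answers this question. Under hypoellipticity, controllability and a Lyapunov condition, $\pi_t$ obeys a \emph{large deviation principle} (LDP) in a weighted topology. The rate function is a Fisher information plus a nonnegative term due to $\Q$.

Large deviations of empirical measures of Markov processes go back to Donsker and Varadhan \cite{DV} and G\"artner \cite{Ga}. Lower bounds under irreducibility alone were proved in \cite{dA,Ja,JK}. Wu \cite{Wu01} obtained the LDP for strong Feller, topologically irreducible processes with a Lyapunov function. Weighted topologies are treated in \cite{KM,FS}, and formulas for the rate function of a non-reversible diffusion appear in \cite{Ga,BL,RS,FS}. The closest work is that of Ferr\'e and Stoltz \cite{FS}: the proof in \cite{YATZ} refers to it for both the LDP and the formula.

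We prove the theorem of \cite{YATZ} without using any of these results.
\begin{itemize}
\item The lower bound, usually the hard half, is obtained by an elementary averaging argument (Proposition~\ref{prop:lower}). It applies directly to every measure $\nu$ of finite rate. We never approximate $\nu$ or construct a process for which $\nu$ is typical.
\item The formula for the rate function is proved for every $\nu\ll\mu$, by treating $\Q$ and $-\Q$ together (Proposition~\ref{prop:formula}). The density of $\nu$ is never differentiated.
\item The hypotheses become weaker. Controllability and polynomial growth are not needed, and hypoellipticity enters only through the strong Feller property.
\end{itemize}

Section~\ref{sec:main} states the results. Section~\ref{sec:comp} compares the proof with earlier ones and credits the ideas that it borrows, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:not} fixes notation, and Appendix~\ref{app:proofs} contains the proofs in full.

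\section{Main Results}\label{sec:main}

\subsection{Preliminary}

Throughout, $H$, $\sigma$ and $\Q$ are smooth.\footnote{In \cite{YATZ}, smoothness is stated explicitly for $\mathbf f$ and $\sigma$ only. Nothing is lost here. Under H\"ormander's condition, $e^{-H}$ is smooth because it solves the stationary Fokker--Planck equation. The matrix $\Q$ enters only through the smooth divergence-free field $\sum_j\partial_j(e^{-H}\Q_{ij})$, so it can be chosen smooth by the Poincar\'e lemma.}
Write $\nu(\varphi)=\int\varphi\,d\nu$ and $\dv_\mu F=e^{H}\dv(e^{-H}F)$. Let $P_t$ be the transition semigroup of \eqref{sde}. Its generator is
\[
\LL=\LL_S+\LL_A,\qquad
\LL_S\varphi=\dv_\mu(\D\nabla\varphi),\qquad
\LL_A\varphi=\dv_\mu(\Q^{\top}\nabla\varphi).
\]
On $C_c^\infty\subset L^2(\mu)$, the operator $\LL_S$ is symmetric and the first-order operator $\LL_A$ is anti-symmetric. Replacing $\Q$ by $-\Q$ gives the \emph{reversed dynamics}, with generator $\LL^*=\LL_S-\LL_A$. Objects attached to it carry a star.

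\begin{assumption}[Strong Feller property]\label{ass:sf}
The function $P_t\varphi$ is continuous for every $t>0$ and every bounded Borel function $\varphi$.
\end{assumption}

\begin{assumption}[Lyapunov condition]\label{ass:ly}
The weight $\kappa:\X\to[1,\infty)$ is continuous. There is a $C^2$ function $V\ge1$ such that, with $\Psi=-\LL V/V$, both $V$ and $\Psi/\kappa$ tend to $+\infty$ at infinity.
\end{assumption}

\begin{remark}\label{rem:hyp}
The hypotheses of \cite[Theorem~2.3]{YATZ} imply these two. If $W$ is the Lyapunov function there, take $V=e^{\eta W}$ with $\eta\in(0,1)$. Then $V\to\infty$, and $\Psi=\eta(-\LL W-\eta|\sigma\nabla W|^2)$ is the function called $\Psi_\tau$ in that paper. Its hypothesis $\kappa\ll\Psi_\tau$ says that $\Psi/\kappa\to\infty$. So Assumption~\ref{ass:ly} holds, and the process does not explode (Lemma~\ref{lem:basic}(i) below).

The hypoellipticity assumption of \cite{YATZ} is the parabolic H\"ormander condition: the diffusion vector fields, together with all iterated Lie brackets of the diffusion and drift fields, span $\R^n$ at each point. By H\"ormander's theorem \cite{Ho,IK}, this condition gives a transition density $p_t(x,x')$ that is smooth for $t>0$. Each $p_t(x,\cdot)$ has integral one, so Scheff\'e's lemma yields Assumption~\ref{ass:sf}.
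\end{remark}

Let $B_\kappa^\infty$ be the space of Borel functions $g$ with $g/\kappa$ bounded, and let $\mathcal P_\kappa(\X)$ be the set of probability measures with $\nu(\kappa)<\infty$. The \emph{$\tau^\kappa$-topology} is generated by the maps $\nu\mapsto\nu(g)$, $g\in B^\infty_\kappa$. An LDP in this topology implies the LDP in the coarser one defined by continuous $g$. For any probability measure $\nu$, define the Donsker--Varadhan functional
\begin{equation}\label{I}
I(\nu)=\sup_{\varphi\in C_c^\infty}\big\{-\nu(e^{-\varphi}\LL e^{\varphi})\big\}
=\sup_{\varphi\in C_c^\infty}\big\{-\nu(\LL\varphi+|\sigma\nabla\varphi|^2)\big\}\in[0,\infty].
\end{equation}

Now let $d\nu=e^\upsilon d\mu$, where $\upsilon$ is merely measurable and may take the value $-\infty$. The space $\mathscr H^1(\nu)$ is the Hilbert space obtained by completing $C_c^\infty$ for the seminorm $\nu(|\sigma\nabla\varphi|^2)^{1/2}$. We identify $\psi\in\mathscr H^1(\nu)$ with the field $\sigma\nabla\psi\in L^2(\nu;\R^n)$. Derivatives of $\upsilon$ are understood weakly. Thus $\sigma\nabla\upsilon$ is the field in $L^2(\nu;\R^n)$, if there is one, such that
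\begin{equation}\label{grad}
\nu(\sigma\nabla\upsilon\cdot F)=-\nu\big(\dv_\mu(\sigma F)\big)\qquad\text{for all }F\in C_c^\infty(\X;\R^n).
\end{equation}
Let $\tilde\nabla$ be the adjoint of $\nabla$ in $L^2(\nu)$. An element $\psi_\upsilon\in\mathscr H^1(\nu)$ solves the \emph{Poisson equation} $\tilde\nabla(\D\nabla\psi_\upsilon)=\LL_A\upsilon$ if
\begin{equation}\label{poisson}
\nu(\sigma\nabla\psi_\upsilon\cdot\sigma\nabla\varphi)=-\nu(\LL_A\varphi)\qquad\text{for all }\varphi\in C_c^\infty .
\end{equation}
For smooth $\upsilon$, integration by parts shows that these are the usual notions. In particular, the right side of \eqref{poisson} is then $\nu(\varphi\LL_A\upsilon)$.

We need two lemmas, which are proved in Appendices~\ref{pf:basic} and~\ref{pf:dv}.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass:ly} hold.
\begin{itemize}
\item[(i)] From any starting point $x$, the process does not explode, and $\E_xe^{t\pi_t(\Psi)}\le V(x)$.
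\item[(ii)] The reversed dynamics started from $\mu$ does not explode, and $\mu$ is invariant for both dynamics.
\item[(iii)] If Assumption~\ref{ass:sf} also holds, then for all $x\in\X$ and $t,\lambda>0$,
\[
P_t(x,\cdot)\ll\mu\ll R_\lambda(x,\cdot):=\int_0^\infty e^{-\lambda s}P_s(x,\cdot)\,ds .
\]
\end{itemize}
\end{lemma}

The second lemma is a form of an inequality of Donsker and Varadhan. It requires neither assumption, so it applies to the reversed dynamics too.

\begin{lemma}\label{lem:dv}
Suppose that \eqref{sde} started from $\nu$ does not explode. Then, for every bounded Borel function $\varphi$ and every $t>0$,
\begin{equation}\label{dv}
\nu(\log P_te^{\varphi})\ge\nu(\varphi)-tI(\nu).
\end{equation}
\end{lemma}

\subsection{Main Results}

By Remark~\ref{rem:hyp}, the following statement contains \cite[Theorem~2.3]{YATZ}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sf} and~\ref{ass:ly} hold, and let $x\in\X$. For every measurable $\varTheta\subset\mathcal P_\kappa(\X)$,
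\begin{equation}\label{ldp}
-\inf_{\mathring\varTheta}I\le\liminf_{t\to\infty}\frac1t\log\PP_x(\pi_t\in\varTheta)
\le\limsup_{t\to\infty}\frac1t\log\PP_x(\pi_t\in\varTheta)\le-\inf_{\bar\varTheta}I,
\end{equation}
with interior and closure taken in the $\tau^\kappa$-topology. We have $I(\nu)=+\infty$ unless $\nu\in\mathcal P_\kappa(\X)$ and $\nu\ll\mu$, and the level sets of $I$ are $\tau^\kappa$-compact. For every probability measure $d\nu=e^\upsilon d\mu$,
\begin{equation}\label{formula}
I(\nu)=\frac14\int_\X\nabla\upsilon\cdot\D\nabla\upsilon\,d\nu+\frac14\int_\X\nabla\psi_\upsilon\cdot\D\nabla\psi_\upsilon\,d\nu ,
\end{equation}
where $\psi_\upsilon$ is the unique solution in $\mathscr H^1(\nu)$ of $\tilde\nabla(\D\nabla\psi_\upsilon)=\LL_A\upsilon$. The integrands mean $|\sigma\nabla\upsilon|^2$ and $|\sigma\nabla\psi_\upsilon|^2$, and the right side is $+\infty$ if \eqref{grad} or \eqref{poisson} has no solution.
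\end{theorem}

The theorem follows from the next three propositions, in which both assumptions are in force.

\begin{proposition}[Lower bound]\label{prop:lower}
If $I(\nu)<\infty$, then $\nu\ll\mu$ and $\nu\in\mathcal P_\kappa(\X)$. Moreover, for all $x\in\X$, $k\ge1$, $g\in(B^\infty_\kappa)^k$ and $\delta>0$,
\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac1T\log\PP_x\big(|\pi_T(g)-\nu(g)|<\delta\big)\ge-I(\nu).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{pf:lower}, and its idea is as follows. Let $g$ be bounded with $\nu(g)=0$, and let $G>0$ decay exponentially away from the origin of $\R^k$. The function $\phi_t(x,y)=\log\E_xG(y+t\pi_t(g))$ formally solves
\[
\partial_t\phi=e^{-\phi}\LL e^{\phi}+g(x)\cdot\nabla_y\phi .
\]
Integrate this against $\nu(dx)$. By \eqref{I}, the first term contributes at least $-I(\nu)$. The second would contribute nothing if $\phi$ did not depend on $x$. Irreducibility shows that, up to time $T$, the dependence on $x$ is of size $o(T)$. Averaging in $y$ over a cube of side $\varepsilon T$ turns $\nabla_y$ into a factor $1/(\varepsilon T)$, so the second term disappears in the limit.

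\begin{proposition}[Upper bound]\label{prop:upper}
The level sets of $I$ are $\tau^\kappa$-compact, and the last inequality in \eqref{ldp} holds.
\end{proposition}

\begin{proposition}[Rate function]\label{prop:formula}
For every $\nu\ll\mu$, the Poisson equation has at most one solution in $\mathscr H^1(\nu)$, and \eqref{formula} holds.
\end{proposition}

These two are proved in Appendices~\ref{pf:upper} and~\ref{pf:formula}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sets $\{\nu':|\nu'(g)-\nu(g)|<\delta\}$ form a base of neighborhoods of $\nu$, so \eqref{lower} gives the first inequality in \eqref{ldp}. The other assertions are contained in the three propositions.
\end{proof}

\section{Comparisons}\label{sec:comp}

\paragraph{Earlier proofs.}
Written out, the proof in \cite{YATZ,FS} runs as follows. One shows that the Feynman--Kac operators are compact on a weighted space, applies the Krein--Rutman theorem, and proves that the principal eigenvalue is regular in the potential. The G\"artner--Ellis theorem then gives an LDP whose rate function is a Legendre transform. A second spectral argument identifies this transform with the Donsker--Varadhan functional. Finally, a Witten transform gives \eqref{formula} when $\upsilon\in\mathscr H^1(\nu)$ and $\LL_A\upsilon\in\mathscr H^{-1}(\nu)$. Our proof works with \eqref{I} from the start and involves no eigenvalue problem.

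There are two other established routes to the lower bound. The first changes the law of the process, or controls it, and applies an ergodic theorem \cite{DV,JK,DL}. It must first reduce to targets that an ergodic process can realize. In \cite{JK}, for instance, this takes the entropy of stationary processes and an approximation by finite mixtures of ergodic ones. The second route is subadditivity \cite{DS}, recently extended to non-irreducible chains in \cite{Da}. It glues trajectories together by means of a uniformity condition on the kernel, and leaves the rate function to be identified afterwards. Steps 1--3 of Appendix~\ref{pf:lower} replace all of this.

Beyond textbook real analysis and It\^o calculus, we quote two results. One is H\"ormander's theorem, used only to pass from the hypotheses of \cite{YATZ} to ours. The other is the Feynman--Kac formula for smooth, compactly supported coefficients, stated in Appendix~\ref{app:not}.

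\paragraph{What is borrowed.}
Inequality \eqref{dv}, and its proof by differentiating in time, are due to Donsker and Varadhan \cite[Part~I]{DV}; see also \cite[Lemma~2.15]{JK}. We add a localization, so that test functions in $C_c^\infty$ suffice. The arguments for Lemma~\ref{lem:basic} are standard, and the supermartingale in part~(i) is the one used in \cite{Wu01,FS}. The upper bound follows the compactness method of de Acosta \cite{dA}, combined with Khasminskii's lemma \cite{Kh}. The use of Laplace functionals, and of the nonlinear equation for their logarithm, is classical \cite{Br,FK}. The energy estimate in Appendix~\ref{pf:formula} is a weighted version of that of Wu \cite{Wu00}, and the weight plays the role of the Witten transform in \cite{FS}. Comparing a dynamics with its reversal in order to split a rate function is familiar from macroscopic fluctuation theory \cite{MFT,PRS}.

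We have not seen elsewhere the averaging proof of Proposition~\ref{prop:lower}, or the derivation of \eqref{formula} from the three inequalities \eqref{three}.

\section{Concluding Remarks}\label{sec:concl}

Both the lower bound and the formula for the rate function come from inequality \eqref{dv}. For bounded observables, the proof of \eqref{lower} uses only that inequality, the Markov property, the invariance of $\mu$ and the relations $\nu\ll\mu\ll R_\lambda(x,\cdot)$. It is therefore not specific to diffusions. Finally, since \eqref{formula} holds for all densities, comparisons of samplers based on it need no separate treatment of irregular measures.

\appendix

\section{Notations}\label{app:not}

\paragraph{Truncation.}
Let $B_N$ be the closed ball of radius $N$ about the origin, and let $\chi_N\in C_c^\infty$ be nonnegative and equal to $1$ near $B_N$. The \emph{truncated dynamics}, marked by a superscript $N$, is \eqref{sde} with $(\sigma,\Q)$ replaced by $(\chi_N\sigma,\chi_N\Q)$. Its coefficients are in $C_c^\infty$. It agrees with \eqref{sde} until it leaves $B_N$, and it does not move if started outside the support of $\chi_N$.

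For such coefficients we use the classical Feynman--Kac formula (see \cite{Ku}). If $q\in C_c^\infty$, and $h$ is smooth and constant outside a compact set, then
\begin{equation}\label{fk}
w_t(x)=\E^N_x\Big[h(\z_t)\,e^{-\int_0^tq(\z_s)ds}\Big]
\quad\text{is smooth and solves}\quad\partial_tw=\LL^Nw-qw .
\end{equation}
This comes from differentiating the stochastic flow and needs no ellipticity.

\paragraph{Exponential moments.}
For a fixed starting point $x$ and a locally bounded Borel function $g$, put
\[
\Lambda(g)=\limsup_{t\to\infty}\frac1t\log\E_xe^{t\pi_t(g)} .
\]
The functional $\Lambda$ is monotone, and it is convex by H\"older's inequality. Lemma~\ref{lem:basic}(i) gives $\Lambda(\Psi)\le0$. Each $g\in B^\infty_\kappa$ is bounded above by $\Psi$ plus a constant, and $\Lambda(g)\ge-\Lambda(-g)$. Hence $\Lambda$ is finite on $B_\kappa^\infty$.

Fix $c_0\ge0$ with $\Psi\ge-c_0$. For each $M>0$ and every large enough closed ball $K$, we have $M\kappa\one_{K^c}\le\Psi+c_0$, and therefore
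\begin{equation}\label{tail}
\Lambda(M\kappa\one_{K^c})\le c_0 .
\end{equation}

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{pf:basic}

\begin{proof}
(i) Let $N>|x|$ and let $T_N$ be the exit time from $B_N$. By It\^o's formula, $V(\z_t)e^{t\pi_t(\Psi)}$ stopped at $T_N$ is a martingale. Hence $\PP_x(T_N\le t)\le e^{c_0t}V(x)/\min_{\partial B_N}V\to0$. Fatou's lemma and $V\ge1$ give the moment bound.

(ii) By \eqref{fk}, the truncated semigroups preserve $C_c^\infty$. For $\varphi,\psi\in C_c^\infty$, integration by parts gives $\frac{d}{ds}\mu(P^N_s\varphi\cdot P^{N*}_{t-s}\psi)=0$. Thus $\mu(\psi P_t^N\varphi)=\mu(\varphi P_t^{N*}\psi)$. By the Markov property, reversal of time on $[0,t]$ therefore maps $\PP^N_\mu$ to $\PP^{N*}_\mu$. Restrict this identity to paths that stay in $B_N$, and let $N\to\infty$. By (i), the probability of these paths tends to one. So there is no explosion under $\PP_\mu^*$, and reversal maps $\PP_\mu$ to $\PP_\mu^*$. In particular, $\z_t$ has law $\mu$ under both.

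(iii) If $\mu(A)=0$, then $P_t\one_A$ is continuous and vanishes $\mu$-a.e., hence everywhere. Now let $\mu(A)>0$ and $Z=\{x:R_\lambda(x,A)=0\}$. From $P_1R_\lambda\one_A\le e^\lambda R_\lambda\one_A$ we get $P_1\one_Z\ge\one_Z$. By invariance, equality holds $\mu$-a.e. The continuous function $P_1\one_Z$ thus takes only the values $0$ and $1$, so it is constant on $\R^n$. The constant is $\mu(Z)$, which is less than $1$ because $\mu(R_\lambda\one_A)=\mu(A)/\lambda>0$. Hence $\one_Z\le P_1\one_Z=0$, and $Z$ is empty.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dv}}\label{pf:dv}

\begin{proof}
We would like to use $\log P_se^\varphi$ as a test function in \eqref{I}. We use a compactly supported supersolution instead.

After adding a constant to $\varphi$, we can write $e^\varphi=1-h$ with $0\le h\le c<1$. Both sides of \eqref{dv} are continuous in such $h$ for the norm of $L^1(\nu+\nu P_t)$, so we may assume that $h\in C_c^\infty$. For large $N$, with $h$ supported in $B_N$, choose:
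\begin{itemize}
\item a smooth $\xi>0$, equal to $1$ on $B_{2N}$ and to $1/N$ outside $B_{3N}$;
\item a nonnegative $q\in C_c^\infty$ that vanishes on $B_N$ and satisfies $\LL\xi\le q\xi$;
\item a smooth, convex, nondecreasing $\beta$ on $[0,1]$ that vanishes on $[0,1/N]$ and satisfies $r-2/N\le\beta(r)\le r$.
\end{itemize}
Define $w_s$ by \eqref{fk}, with truncation at $3N$. For that dynamics, $\xi(\z_s)e^{-\int_0^sq(\z_r)dr}$ is a supermartingale. Since $h\le\xi$, we get $0\le w_s\le\min(c,\xi)$. Hence $v_s=\beta(w_s)$ vanishes outside $B_{3N}$. By the convexity of $\beta$,
\[
\partial_sv_s=\beta'(w_s)(\LL^{3N}w_s-qw_s)\le\LL^{3N}v_s=\LL v_s .
\]
So $\varphi_s=\log(1-v_s)$ belongs to $C_c^\infty$ and satisfies $\partial_s\varphi_s\ge e^{-\varphi_s}\LL e^{\varphi_s}$. By \eqref{I}, $\frac d{ds}\nu(\varphi_s)\ge-I(\nu)$, and therefore
\[
\nu\big(\log(1-v_t)\big)\ge\nu\big(\log(1-v_0)\big)-tI(\nu).
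\]
Finally, $|v_0-h|\le2/N$ and $|v_t(x)-P_th(x)|\le2/N+\PP_x(T_N\le t)$. For $\nu$-a.e.\ $x$ there is no explosion, so $1-v_t(x)\to1-P_th(x)=P_te^\varphi(x)$ as $N\to\infty$. Bounded convergence gives \eqref{dv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

\begin{proof}
If $\mu(A)=0$, then Lemma~\ref{lem:basic}(iii) and \eqref{dv}, with $t=1$ and $\varphi=M\one_A$, give $M\nu(A)\le I(\nu)$ for all $M$. So $\nu\ll\mu$.

In Steps 1--3, $g$ is bounded. After centering and scaling, we may assume that $\nu(g)=0$ and $|g|\le1$. Fix $M>I(\nu)/\delta$. For $y\in\R^k$, put
\[
S_t=\int_0^tg(\z_s)\,ds,\qquad G(y)=e^{-M\sqrt{1+|y|^2}},\qquad\phi_t(x,y)=\log\E_xG(y+S_t).
\]
Since $\log G$ is $M$-Lipschitz, $\phi$ is $M$-Lipschitz in $t$ and in $y$. It is $C^1$ in $y$, and $\phi_0$ does not depend on $x$. By the Markov property,
\begin{equation}\label{markov}
P_se^{\phi_t(\cdot,y)}(x)=\E_xG(y+S_{t+s}-S_s).
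\end{equation}
We study the two averages
\[
m(t,y)=\int\phi_t(x,y)\,\nu(dx),\qquad b(t,y)=\int g(x)\,\phi_t(x,y)\,\nu(dx).
\]

\emph{Step 1: $\phi$ depends little on $x$.}
Since $|S_{t+s}-S_s-S_t|\le2s$, the right side of \eqref{markov} is at most $e^{2Ms}e^{\phi_t(x,y)}$. Hence $R_{2M+1}e^{\phi_t(\cdot,y)}\le e^{\phi_t(\cdot,y)}$. By Markov's inequality,
\[
R_{2M+1}\big(x,\{x':\phi_t(x',y)-\phi_t(x,y)>\sqrt T\}\big)\le e^{-\sqrt T}.
\]
Fix $x$. Since $\nu\ll R_{2M+1}(x,\cdot)$, the $\nu$-measure of this set tends to $0$ as $T\to\infty$, uniformly in $t$ and $y$. Also $|\phi_t(x',y)-\phi_t(x,y)|\le2Mt$. It follows that, for every $x$,
\begin{equation}\label{omega}
\omega_T(x):=\frac1T\sup_{t\le T,\;y\in\R^k}\int\big(\phi_t(x',y)-\phi_t(x,y)\big)^+\,\nu(dx')\longrightarrow0 .
\end{equation}
The function $\omega_T$ is measurable, because rational $(t,y)$ suffice, and it is bounded by $2M$. So $\nu(\omega_T)\to0$. Because $\nu(g)=0$, we have for $t\le T$ and all $y$
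\begin{equation}\label{b}
|b(t,y)|=\Big|\iint g(x)\big(\phi_t(x,y)-\phi_t(x',y)\big)\,\nu(dx)\,\nu(dx')\Big|\le2T\,\nu(\omega_T).
\end{equation}

\emph{Step 2: a differential inequality.}
Along each path, $S$ has derivative $g(\z_t)$ at almost every $t$. By Fubini's theorem and stationarity, $S_s/s\to g(\z_0)$ as $s\downarrow0$, $\PP_\mu$-almost surely. For $\mu$-a.e.\ $x$, and hence for $\nu$-a.e.\ $x$, \eqref{markov} and dominated convergence now give
\[
\frac{\phi_{t+s}(x,y)-\log P_se^{\phi_t(\cdot,y)}(x)}{s}
=\frac1s\log\frac{\E_xG(y+S_{t+s})}{\E_xG(y+S_{t+s}-S_s)}
\xrightarrow[s\downarrow0]{}g(x)\cdot\nabla_y\phi_t(x,y).
\]
These quotients are bounded by $M$ in absolute value, so we can integrate the limit against $\nu$. By Lemma~\ref{lem:dv}, $\nu(\log P_se^{\phi_t(\cdot,y)})\ge m(t,y)-sI(\nu)$. Thus, for each $y$, the Lipschitz function $m(\cdot,y)$ satisfies
\begin{equation}\label{diffineq}
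\partial_tm(t,y)\ge-I(\nu)+\dv_yb(t,y)\qquad\text{for a.e. }t .
\end{equation}

\emph{Step 3: averaging over a cube.}
Let $\varepsilon>0$. By the divergence theorem and \eqref{b}, for $t\le T$ the average of $\dv_yb(t,\cdot)$ over $[0,\varepsilon T]^k$ has absolute value at most $4k\,\nu(\omega_T)/\varepsilon$. On this cube, $|m(t,y)-m(t,0)|\le M\sqrt k\,\varepsilon T$. Integrate \eqref{diffineq} over $t\in[0,T]$ and average over the cube. This gives
\[
\frac{m(T,0)-m(0,0)}{T}\ge-I(\nu)-\frac{4k\,\nu(\omega_T)}{\varepsilon}-2M\sqrt k\,\varepsilon .
\]
By \eqref{omega}, $\phi_T(x,0)\ge m(T,0)-T\omega_T(x)$ for every $x$. Letting $T\to\infty$ and then $\varepsilon\to0$, we obtain
\[
\liminf_{T\to\infty}\frac1T\log\E_xG(S_T)\ge-I(\nu).
\]
Now $\E_xG(S_T)\le\PP_x(|S_T|<\delta T)+e^{-M\delta T}$, and $M\delta>I(\nu)$. This proves \eqref{lower} for bounded $g$.

\emph{Step 4: the weight.}
Whenever \eqref{lower} holds for a scalar function $g$ and all $\delta>0$, it implies
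\begin{equation}\label{fenchel}
\nu(g)\le\Lambda(g)+I(\nu).
\end{equation}
Take $g=\min(\Psi,j)$ and let $j\to\infty$. This gives $\nu(\Psi)\le I(\nu)$, so $\nu\in\mathcal P_\kappa(\X)$.

Finally, let $g\in(B_\kappa^\infty)^k$, scaled so that $|g|\le\kappa$. Choose $M$ with $M\delta-c_0>I(\nu)$. Then choose $K$ as in \eqref{tail}, with $\nu(\kappa\one_{K^c})<\delta$. By Markov's inequality, the event $\{\pi_T(\kappa\one_{K^c})\ge\delta\}$ has probability at most $e^{-(M\delta-c_0)T+o(T)}$. Outside this event, $|\pi_T(g\one_K)-\nu(g\one_K)|<\delta$ implies $|\pi_T(g)-\nu(g)|<3\delta$. So \eqref{lower} for the bounded function $g\one_K$ gives \eqref{lower} for $g$, with $3\delta$ in place of $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{pf:upper}

\begin{proof}
\emph{Step 1: small sets.}
We claim that, for Borel sets $A_j\downarrow\emptyset$ and $M>0$,
\begin{equation}\label{small}
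\Lambda(M\kappa\one_{A_j})\le\tfrac12(c_0+\log2)\qquad\text{for all large }j .
\end{equation}
Choose $K$ as in \eqref{tail} for the constant $2M$, and put $q_j=2M\kappa\one_{A_j\cap K}$. By convexity and monotonicity, it suffices to show that $\Lambda(q_j)\le\log2$.

The continuous functions $\int_0^1P_sq_j\,ds$ decrease to $0$. By Dini's theorem, for large $j$ they are at most $1/2$ on $K$. They are then at most $1/2$ everywhere, by the strong Markov property at the hitting time of $K$. Let $\alpha=\sup_{x'}\E_{x'}e^{\int_0^1q_j(\z_s)ds}$, which is finite because $q_j$ is bounded. The identity
\[
e^{\int_0^1q_j(\z_s)ds}=1+\int_0^1q_j(\z_s)\,e^{\int_s^1q_j(\z_r)dr}\,ds
\]
and the Markov property give $\alpha\le1+\alpha/2$. So $\alpha\le2$, and iterating over unit time intervals gives $\Lambda(q_j)\le\log2$.

\emph{Step 2: level sets.}
Let $\mathcal M$ be the set of positive linear functionals $\ell$ on $B^\infty_\kappa$ with $\ell(1)=1$, with the topology of pointwise convergence. It contains $\mathcal P_\kappa(\X)$ and induces $\tau^\kappa$ on it. For $c\in\R$, consider the closed sets
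\[
E_g=\{\ell\in\mathcal M:\ell(g)\le\Lambda(g)+c\},\qquad g\in B_\kappa^\infty .
\]
The set $E_\kappa$ is compact by Tychonoff's theorem, since $|\ell(g)|\le\ell(\kappa)\sup|g/\kappa|$. We show that
\begin{equation}\label{level}
\bigcap_{g\in B_\kappa^\infty}E_g=\{I\le c\},
\end{equation}
which proves that the level sets are compact. The inclusion $\supset$ follows from Proposition~\ref{prop:lower} and \eqref{fenchel}.

Conversely, let $\ell$ belong to every $E_g$. If $A_j\downarrow\emptyset$, then \eqref{small} gives $M\lim_j\ell(\kappa\one_{A_j})\le c+\frac12(c_0+\log2)$ for all $M$, so the limit is $0$. Thus $A\mapsto\ell(\kappa\one_A)$ is a finite measure. Approximating $g/\kappa$ uniformly by simple functions, we see that $\ell$ is integration against some $\nu\in\mathcal P_\kappa(\X)$. Now let $\varphi\in C_c^\infty$ and $g=-e^{-\varphi}\LL e^\varphi$. By It\^o's formula, $e^{\varphi(\z_t)+t\pi_t(g)}$ is a martingale, so $\Lambda(g)=0$ and $\nu(g)\le c$. Hence $I(\nu)\le c$.

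\emph{Step 3: the bound.}
Let $c<\inf_{\bar\varTheta}I$. The closure of $\varTheta$ in $\mathcal M$ meets $\mathcal P_\kappa(\X)$ in $\bar\varTheta$, so it is disjoint from the set \eqref{level}. By compactness, it is already disjoint from a finite intersection $E_{g_1}\cap\dots\cap E_{g_r}$, with $g_1=\kappa$. Markov's inequality now gives
\[
\PP_x(\pi_t\in\varTheta)\le\sum_{i=1}^r\PP_x\big(\pi_t(g_i)>\Lambda(g_i)+c\big)\le e^{-ct+o(t)} .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:formula}}\label{pf:formula}

\begin{proof}
Put
\[
J_S=\sup_{F\in C_c^\infty(\X;\R^n)}\big\{-\nu\big(\dv_\mu(\sigma F)+|F|^2\big)\big\},\qquad
J_A=\sup_{\varphi\in C_c^\infty}\big\{-\nu\big(\LL_A\varphi+|\sigma\nabla\varphi|^2\big)\big\}.
\]
By scaling $F$, we see that $J_S$ is finite exactly when the right side of \eqref{grad} is a bounded functional of $F\in L^2(\nu;\R^n)$. By the Riesz representation theorem, this happens exactly when \eqref{grad} has a solution. That solution is unique, and $J_S=\frac14\nu(|\sigma\nabla\upsilon|^2)$. In the same way, $J_A$ is finite exactly when \eqref{poisson} has a solution in $\mathscr H^1(\nu)$. That solution is unique, and $J_A=\frac14\nu(|\sigma\nabla\psi_\upsilon|^2)$.

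So the right side of \eqref{formula} is $J=J_S+J_A$. The equality $I(\nu)=J$ follows from
\begin{equation}\label{three}
I(\nu)+I^*(\nu)\le2J,\qquad I(\nu)\ge J,\qquad I^*(\nu)\ge J .
\end{equation}

\emph{The first inequality.}
For $\varphi_1,\varphi_2\in C_c^\infty$, let $F=\frac12\sigma\nabla(\varphi_1+\varphi_2)$ and $\varphi=\frac12(\varphi_1-\varphi_2)$. By the parallelogram identity,
\[
\big(\LL\varphi_1+|\sigma\nabla\varphi_1|^2\big)+\big(\LL^*\varphi_2+|\sigma\nabla\varphi_2|^2\big)
=2\big(\dv_\mu(\sigma F)+|F|^2\big)+2\big(\LL_A\varphi+|\sigma\nabla\varphi|^2\big).
\]
Integrate against $-\nu$ and take the supremum over $\varphi_1$ and $\varphi_2$.

\emph{The second inequality.}
Fix smooth, compactly supported $F$ and $\varphi$, and put
\[
g=-\dv_\mu(\sigma F)-|F|^2-\LL_A\varphi-|\sigma\nabla\varphi|^2,\qquad u_t(x)=\E_xe^{t\pi_t(g)} .
\]
We must show that $\nu(g)\le I(\nu)$. We do so by bounding $u_t$ from above and from below.

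Let $B_N$ contain the supports of $F$ and $\varphi$, and let $v_t(x)=e^{-\varphi(x)}\E^N_xe^{t\pi_t(g)}$. By \eqref{fk}, $v$ is smooth, equals $1$ outside a fixed compact set, and solves
\[
\partial_tv=\LL^Nv+\big(2\nabla\varphi\cdot\D\nabla v+v\LL_S\varphi\big)-\big(\dv_\mu(\sigma F)+|F|^2\big)v .
\]
Multiply by $v$ and integrate against $\mu$. The middle term becomes $\dv_\mu(v^2\D\nabla\varphi)$, whose integral is zero. Integrating the other terms by parts, we get
\[
\frac12\frac{d}{dt}\mu(v_t^2)=-\mu\big(|\chi_N\sigma\nabla v_t-v_tF|^2\big)\le0 .
\]
Letting $N\to\infty$ gives $\mu(u_t^2)\le e^{4\|\varphi\|_\infty}$ for all $t$. Hence $\mu(u_t>t)\to0$ as $t\to\infty$, and so $\nu(u_t>t)\to0$. It follows that
\begin{equation}\label{above}
\frac1t\,\nu(\log u_t)\le\frac{\log t}{t}+\|g\|_\infty\,\nu(u_t>t)\longrightarrow0 .
\end{equation}

For the bound from below, let $s=t/r$ with $r\in\mathbb N$, and define $U_0=1$ and $U_{j+1}=e^{sg}P_sU_j$. Here $\mu$-null sets play no role, since $\nu\ll\mu$ and $\mu$ is invariant. Lemma~\ref{lem:dv} gives
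\[
\nu(\log U_{j+1})\ge\nu(\log U_j)+s\big(\nu(g)-I(\nu)\big).
\]
As $r\to\infty$, the function $U_r(x)=\E_x\exp\big(s\sum_{j<r}g(\z_{js})\big)$ converges to $u_t(x)$, and $|\log U_r|\le t\|g\|_\infty$. Therefore $\frac1t\nu(\log u_t)\ge\nu(g)-I(\nu)$. Together with \eqref{above}, this gives $\nu(g)\le I(\nu)$.

\emph{The third inequality.}
The last argument used only that the dynamics started from $\mu$ is non-explosive and stationary. By Lemma~\ref{lem:basic}(ii), it applies to the reversed dynamics. Replacing $\Q$ by $-\Q$ does not change $J$, as one sees by replacing $\varphi$ by $-\varphi$ in $J_A$. Hence $I^*(\nu)\ge J$.
\end{proof}

\end{document}
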